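# A sharp accuracy limit for direct solvers of the first-arrival least squares TDoA localization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The T-NAM method of Gur, Amar and Sabach for Time-Difference-of-Arrival (TDoA) localization computes critical points of a non-convex and non-smooth least squares (LS) function, whose reference is the sensor with the earliest arrival time. In this work, we determine how accurate these critical points can be. Let the source be uniform in the unit cube of $\mathbb R^n$, $n\ge2$, and let the arrival times have independent Gaussian errors with standard deviation $\sigma\le1$. We prove that for every non-co-linear array of $N$ sensors, even the critical point closest to the source has mean squared error at least
$$(1-o(1))\,\frac{n(n+1)\,\sigma^2}{2\log(N\sigma^n)}\qquad\text{as }N\sigma^n\to\infty .$$
A non-asymptotic version holds for all $N$. The bound remains valid when errors are capped at $\sigma$, and in this form uniformly random arrays attain it, including the constant. For these arrays, with probability tending to one, the only critical point is the reference sensor itself, although the same data allow a mean squared error of $O(1/N)$.

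*Keywords:* Critical points, Lower bounds, Non-smooth optimization, Source localization, Time difference of arrival

## 1. Introduction

In Time-Difference-of-Arrival (TDoA) localization, synchronized sensors record the arrival times of a signal whose transmission time is unknown. Subtracting the arrival time at a reference sensor removes this unknown, and the source is then estimated by fitting the differences.

Gur, Amar and Sabach [1] study the least squares (LS) fit under two specific choices. The residuals are not weighted by the noise covariance, and the reference is the sensor with the earliest arrival time. The second choice makes all differences non-negative, which in turn makes the sub-problems of their T-NAM algorithm convex. Their main theorem states that every bounded T-NAM sequence converges to a critical point of the LS function.

One may hope to obtain better location estimates from this approach by improving the initialization, finding a global minimizer, or designing a larger array. We determine the limit of all such improvements. Reducing the root mean square error (RMSE) to a small fraction $\gamma$ of the noise level requires a number of sensors that is exponential in $1/\gamma^2$. Moreover, on dense random arrays, which attain this limit, solving the LS problem with high probability returns exactly the position of the first sensor that reported the signal.

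The remainder of Section 1 gives the model, earlier work and a summary of the results. Section 2 derives a necessary condition for criticality. Section 3 proves the lower bound, Section 4 shows that it is attained, and Section 5 concludes. Technical proofs appear in the appendices.

### 1.1. Least squares problem formulation

Let $\mathcal P=\{\mathbf p_1,\dots,\mathbf p_N\}\subset\mathbb R^n$ be the sensors, let $\mathbf s$ be the source, and write $r_i(\mathbf x)\equiv\|\mathbf x-\mathbf p_i\|$. We measure time in units of length. Since only differences are used, we may place the origin of time at the transmission. The arrival times are then
$$t_i=r_i(\mathbf s)+\epsilon_i,\qquad i=1,\dots,N .$$
We work throughout under the following assumption. For $n=2$, its noise and source distributions are those used in the experiments of [1, Section 5.2].

**Assumption 1.**

(a) $n\ge2$, and the sensors are distinct and not co-linear.

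(b) $\mathbf s$ is uniformly distributed on $\Omega\equiv[-1/2,1/2]^n$.

(c) The $\epsilon_i\sim\mathrm{Normal}(0,\sigma^2)$, where $0<\sigma\le1$, are independent of each other and of $\mathbf s$.

We allow arbitrary weights $a_i>0$ with $\sum_i a_i=1$, fixed together with the array. For a reference $j$, define
$$f_{ij}(\mathbf x)\equiv r_i(\mathbf x)-r_j(\mathbf x)-(t_i-t_j),\qquad F_j(\mathbf x)\equiv\frac12\sum_{i=1}^N a_if_{ij}^2(\mathbf x).$$
Let $J\equiv\operatorname{argmin}_i t_i$, which is almost surely unique, and let $\tau\equiv t_J$. We consider the problem
$$\min_{\mathbf x\in\mathbb R^n}\ F(\mathbf x)\equiv F_J(\mathbf x).\tag{LS}$$
With equal weights, this is the problem of [1] up to a constant factor. As in [1], a point is *critical* if the limiting sub-differential at that point contains $\mathbf 0$.

Let $D$ be the distance from $\mathbf s$ to the set of critical points of $F$, with $D=\infty$ if there are none. It is a semi-algebraic, hence measurable, function of the source, sensors and noises. We define the *risk* and the *density*
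$$\mathcal R\equiv\mathbb E\big[\min\{D,\sigma\}^2\big],\qquad\lambda\equiv N\sigma^n .$$
Consider any solver that either returns a critical point or fails, and count a failure as an error of only $\sigma$. Its mean squared error is at least $\mathcal R$, even if it is initialized at the true source.

### 1.2. Existing works

#### 1.2.1. Direct solvers

Majorization-minimization methods for LS range-difference fitting appear in [2,3], and T-NAM and a fixed-point method appear in [1]. The guarantees for these methods concern function values or criticality, rather than distance to the source. Our bound concerns the single-reference formulation. It does not apply to the all-pairs formulation of [3], or to joint estimation of the location and the transmission time, as in [4].

#### 1.2.2. Statistical accuracy

The classical analysis fixes the array and linearizes around the source [5,6]. It is well known that a common reference correlates the measurements, and that ignoring this correlation is inefficient. Optimal weighting compensates for the choice of reference [7], and the Cramér-Rao bound does not depend on it [8]. A linearized analysis is not uniform over arrays, however, and it misses the non-smooth critical point that determines our answer.

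The closest large-sample result known to us is due to Zeng, Mu, Shi, Chen and Wu [9, Theorem 1]. Under conditions on the sensor distribution, they prove that the unweighted LS estimator is $\sqrt N$-consistent when the errors of the *differences* are independent and identically distributed Gaussian variables. We show that when the errors of the *arrival times* are independent, no array gives Problem (LS) any polynomial rate.

#### 1.2.3. Related ideas

Selecting a point with probability proportional to $e^{-\beta r_i}$ is the exponential mechanism of [10]. Koufogiannis, Han and Pappas [11, Theorem 8] show that additive noise with a $\beta$-Lipschitz log-density has mean square at least $n(n+1)/\beta^2$. Selection from an arbitrary point set is not additive, and its log-probabilities are in general only $2\beta$-Lipschitz, so their theorem does not apply here. Lemma B obtains the same constant by a different argument, which uses the classical ratio $\Delta H/H$ of Barta [12].

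Inequality (A.3) is a sensitivity bound of the kind used in [13]. Minimizers located at data points are familiar from the Fermat-Weber problem [14].

### 1.3. Our contributions

Under Assumption 1, we prove the following.

1. A non-asymptotic lower bound on $\mathcal R$ of order $\sigma^2/\log(2+\lambda)$, for all arrays and weights (Theorem 1).
2. For uniformly random arrays with equal weights and $\lambda\to\infty$, the reference sensor is the only critical point with probability tending to one. We also find the limit law of its error (Theorem 2).
3. The two results match: as $\lambda\to\infty$,
$$\inf_{\text{arrays, weights}}\mathcal R=(1+o(1))\,\frac{n(n+1)\,\sigma^2}{2\log\lambda}.\tag{1}$$

Table 1 compares these rates with that of an estimator which does not solve Problem (LS).

**Table 1.** RMSE, with errors capped at $\sigma$, for fixed $\sigma$ and $N\to\infty$. Here $e_N\equiv\sigma\sqrt{n(n+1)/(2\log N)}$.

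| Estimate | Array | RMSE | Result |
|---|---|---|---|
| Critical point, fixed reference | Any | $\ge c\sigma$ | Corollary 1 |
| Critical point of (LS) | No sensor inside $\Omega$ | $\ge c\sigma$ | Corollary 1 |
| Critical point of (LS) | Any | $\ge(1-o(1))e_N$ | Theorem 1 |
| Critical point of (LS), equal weights | Uniformly random | $(1+o(1))e_N$ | Theorem 2 |
| Moment estimator | Uniformly random | $O(N^{-1/2})$ | Proposition 3 |

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n$ and may change between occurrences. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

## 2. A necessary condition for criticality

In this section, we differentiate $F_j$ along rays leaving the reference sensor. For $\mathbf x\notin\mathcal P$, define
$$\mathbf u_i\equiv\frac{\mathbf x-\mathbf p_i}{r_i(\mathbf x)},\qquad w_{ij}\equiv1-\mathbf u_i^T\mathbf u_j=\tfrac12\|\mathbf u_i-\mathbf u_j\|^2,$$
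and
$$W_j\equiv\sum_i a_iw_{ij},\qquad\pi_{ij}\equiv\frac{a_iw_{ij}}{W_j},\qquad G_j\equiv\sum_i\pi_{ij}f_{ij}.$$
All of these are functions of $\mathbf x$. Assumption 1(a) gives $W_j>0$. Thus $(\pi_{ij})_i$ is a probability vector that does not depend on the measurements, and $\pi_{jj}=0$. Since $\nabla F_j=\sum_i a_if_{ij}(\mathbf u_i-\mathbf u_j)$, we have
$$\mathbf u_j^T\nabla F_j=-W_jG_j.\tag{2}$$

**Lemma 1.** *Let $\bar{\mathbf x}\ne\mathbf p_j$ be a critical point of $F_j$. Then there are points $\mathbf x^m\notin\mathcal P$ such that $\mathbf x^m\to\bar{\mathbf x}$ and $G_j(\mathbf x^m)\to0$.*

**Proof.** If $\bar{\mathbf x}\notin\mathcal P$, then $G_j(\bar{\mathbf x})=0$ by (2). Suppose that $\bar{\mathbf x}=\mathbf p_l$ with $l\ne j$. As $\mathbf x\to\bar{\mathbf x}$,
$$\nabla F_j(\mathbf x)=\mathbf b+\kappa\,\mathbf u_l(\mathbf x)+o(1)$$
for a fixed vector $\mathbf b$ and $\kappa=a_lf_{lj}(\bar{\mathbf x})$. The limiting sub-differential of a locally Lipschitz function lies in the convex hull of the limits of its gradients, taken outside any given null set [15, Theorem 9.61]. Hence $\mathbf b+\kappa\mathbf g=\mathbf 0$ for some $\mathbf g$ with $\|\mathbf g\|\le1$.

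Since $n\ge2$, there is a unit vector $\mathbf v$ with $\mathbf v^T\mathbf u_j(\bar{\mathbf x})=\mathbf g^T\mathbf u_j(\bar{\mathbf x})$. Along $\mathbf x^m=\bar{\mathbf x}+\mathbf v/m$, the left-hand side of (2) tends to zero. Some sensor lies off the line through $\mathbf p_j$ and $\mathbf p_l$, so $\liminf W_j(\mathbf x^m)>0$, and the result follows. □

We record a few elementary facts for later use. For non-zero vectors $\mathbf y,\mathbf z$,
$$\left\|\frac{\mathbf y}{\|\mathbf y\|}-\frac{\mathbf z}{\|\mathbf z\|}\right\|\le\frac{2\|\mathbf y-\mathbf z\|}{\max\{\|\mathbf y\|,\|\mathbf z\|\}}.\tag{3}$$
For $i\ne j$, let $\theta_{ij}\in[0,\pi]$ be the angle between $\mathbf u_i$ and $\mathbf u_j$, and let $h_{ij}$ be the distance from $\mathbf x$ to the line through $\mathbf p_i$ and $\mathbf p_j$. Computing the area of a triangle in two ways gives
$$\|\mathbf u_i-\mathbf u_j\|\ge\sin\theta_{ij}=\frac{\|\mathbf p_i-\mathbf p_j\|\,h_{ij}}{r_ir_j}.\tag{4}$$
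The triangle inequality gives, for all $i,j,k$,
$$w_{ij}\le2w_{ik}+2w_{kj}.\tag{5}$$

In most proofs we divide all lengths by $\sigma$. In these *normalized units*, the noises are standard normal, and $\Omega$ is a cube of side at least $1$ and volume $N/\lambda$. For $b\ge0$, a union bound and $\Phi(-b-r)\le e^{-b^2/2}e^{-r^2/2}$ then give, for every array,
$$\mathbb P(\tau<-b)\le\sum_i\mathbb E\,\Phi(-b-r_i(\mathbf s))\le(2\pi)^{n/2}\lambda e^{-b^2/2}.\tag{6}$$

## 3. A lower bound for all arrays

We now state the main result.

**Theorem 1.** *For any $\eta\in(0,1)$ there exists $C_\eta>0$, depending only on $n$ and $\eta$, such that under Assumption 1, for every $N$, every array and all weights,*
$$\mathcal R\ge(1-\eta)\,\frac{n(n+1)\,\sigma^2}{2\log(1+N\sigma^n)+C_\eta}.$$

**Remark 1.**

(i) The sensors may lie anywhere in $\mathbb R^n$, and the array and weights may be designed using $\sigma$. Since the bound holds on average over $\Omega$, it also holds for the worst source location.

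(ii) As $\gamma\to0$, an RMSE of $\gamma\sigma$ requires
$$N\ge\sigma^{-n}\exp\left((1-o(1))\frac{n(n+1)}{2\gamma^2}\right).$$

The proof rests on two propositions. The first says that critical points other than the reference sensor are rarely much more accurate than a single measurement. The second bounds the accuracy of the reference sensor itself. They are proved in Appendices A and B.

**Proposition 1** (Accuracy of non-reference critical points). *For any $\eta>0$ there exists $\delta\in(0,1]$, depending only on $n$ and $\eta$, such that*
$$\mathbb P\big(F_J\text{ has a critical point }\mathbf x\ne\mathbf p_J\text{ with }\|\mathbf x-\mathbf s\|<\delta\sigma\big)\le\eta .$$
*The same holds with $J$ replaced by any fixed index $j$.*

**Proposition 2** (Accuracy of the first-arrival sensor). *For any $\eta\in(0,1)$ there exist $K,C_1>0$, depending only on $n$ and $\eta$, such that for all $\beta\ge\sqrt{2\log(1+\lambda)}+C_1$,*
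$$\mathbb E\big[\min\{\beta r_J(\mathbf s)/\sigma,K\}^2\big]\ge(1-\eta)\,n(n+1).$$

**Proof of Theorem 1.** We use normalized units and set $\eta'=\eta/3$. Take $K$ and $C_1$ from Proposition 2 with parameter $\eta'$, and $\delta$ from Proposition 1 with parameter $\eta'/K^2$. Set
$$C_2=\max\{C_1,K/\delta\},\qquad\beta=\sqrt{2\log(1+\lambda)}+C_2 .$$
Outside the event in Proposition 1,
$$\min\{D,1\}\ge\min\{r_J(\mathbf s),\delta\}\ge\min\{r_J(\mathbf s),K/\beta\}.$$
Therefore,
$$\beta^2\mathcal R\ge(1-\eta')n(n+1)-K^2\cdot\frac{\eta'}{K^2}\ge(1-2\eta')n(n+1).$$
The result follows because $\beta^2\le(1+\eta')\big(2\log(1+\lambda)+C_2^2/\eta'\big)$ and $(1-2\eta')/(1+\eta')\ge1-\eta$. □

In two common situations, even the logarithmic gain is unavailable. After a translation, the second includes the circular and far field geometries of [1].

**Corollary 1.** *We have $\mathcal R\ge c\sigma^2$ for all $N$ if either (i) $F_J$ is replaced by $F_j$ for a fixed $j$, or (ii) no sensor lies in the interior of $\Omega$.*

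**Proof.** Apply Proposition 1 with $\eta=1/4$, and decrease $\delta$ so that $\delta\le1/(8n)$. The reference sensor lies within $\delta\sigma$ of $\mathbf s$ with probability at most $2\delta$ in case (i), and at most $2n\delta$ in case (ii). Hence $D\ge\delta\sigma$ with probability at least $1/2$. □

## 4. Collapse onto the reference sensor

In this section, the weights are equal, and the sensors are independent and uniform on $\Omega$, independently of the source and noises. For $n=2$, this is the near field model of [1]. Probabilities and expectations now include the array.

**Theorem 2.** *For this model, the following hold as $\lambda\to\infty$, uniformly in $\sigma\in(0,1]$.*

*(i) With probability $1-O(1/\log^2\lambda)$, the function $F$ is strictly increasing along every ray leaving $\mathbf p_J$, and $\mathbf p_J$ is its only critical point.*

*(ii) $\mathcal R=(1+o(1))\,n(n+1)\sigma^2/(2\log\lambda)$.*

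*(iii) The vector $\sqrt{2\log\lambda}\,(\mathbf p_J-\mathbf s)/\sigma$ converges in distribution to the law on $\mathbb R^n$ with density proportional to $e^{-\|\mathbf z\|}$.*

**Remark 2.** By [1, Theorem 1], bounded T-NAM sequences converge to critical points. On the event in (i), each of them therefore converges to $\mathbf p_J$, whatever its starting point. Also, some deterministic array has risk no larger than the average in (ii). Together with Theorem 1, this proves (1).

We need the following bound, which holds arbitrarily far from the array. Its proof is in Appendix C.

**Lemma 2.** *With probability $1-O(1/N)$, we have $\pi_{ij}(\mathbf x)\le C/N$ for all $i,j$ and all $\mathbf x\in\mathbb R^n\setminus\mathcal P$.*

**Proof of Theorem 2.** We use normalized units, set $\beta=\sqrt{2\log\lambda}$, and assume that $\beta\ge6$. Notice that $N\ge\lambda=e^{\beta^2/2}$.

We first locate $\tau$. Every point of $\Omega$ belongs to a sub-cube of $\Omega$ with side $n^{-1/2}$ and diameter $1$. Hence
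$$N\,\mathbb P(t_1\le3-\beta\mid\mathbf s)\ge n^{-n/2}\lambda\,\Phi(2-\beta)\ge n^{-n/2}\lambda\,\phi(\beta-1)=ce^{\beta}.$$
The $t_i$ are independent given $\mathbf s$, so $\mathbb P(\tau>3-\beta)\le\exp(-ce^\beta)$. Together with (6), this shows that the event $T\equiv\{|\tau+\beta|\le3\}$ has probability $1-O(e^{-\beta})$.

Given $\mathbf s$, the pairs $(\mathbf p_i,t_i)$ are independent and identically distributed. Thus, given also $\tau$, the density of $\mathbf p_J$ on $\Omega$ is proportional to $\phi(\tau-\|\mathbf p-\mathbf s\|)$. Equivalently, $\mathbf v=\mathbf p_J-\mathbf s$ has conditional density proportional to
$$e^{\tau\|\mathbf v\|-\|\mathbf v\|^2/2}\,\mathbf 1_\Omega(\mathbf s+\mathbf v).\tag{7}$$
Since $\Omega$ is convex, the density of $\|\mathbf v\|$ is $r^{n-1}e^{\tau r}$ times a non-increasing function of $r$. For $\tau<0$, it follows that $\|\mathbf v\|$ is stochastically dominated by a Gamma variable with shape $n$ and rate $|\tau|$. Therefore,
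$$\mathbb E\big[r_J^2(\mathbf s)\mathbf 1_T\big]\le\frac{n(n+1)}{(\beta-3)^2}.\tag{8}$$

(i): For all $\mathbf x$ and $i$, the triangle inequality gives
$$f_{iJ}(\mathbf x)\le\|\mathbf p_i-\mathbf p_J\|-t_i+\tau\le r_J(\mathbf s)+\tau-\epsilon_i .$$
By (8) and Markov's inequality, both $T$ and $r_J(\mathbf s)\le\beta/2$ hold with probability $1-O(\beta^{-4})$. By Chebyshev's inequality, $N^{-1}\sum_i|\epsilon_i|\le1$ with probability $1-O(1/N)$. On these events and that of Lemma 2,
$$G_J(\mathbf x)\le\frac\beta2+3-\beta+C\le-1\qquad\text{for all }\mathbf x\notin\mathcal P,$$
once $\beta$ is large. Lemma 1 now excludes all critical points other than $\mathbf p_J$. By (2), the derivative of $F$ along any ray leaving $\mathbf p_J$ is positive outside a finite set. Since $F$ is continuous, it is strictly increasing on the ray. In particular, $\mathbf p_J$ is the global minimizer, and so it is critical.

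(ii): Item (i) and (8) give $\mathcal R\le n(n+1)/(\beta-3)^2+O(\beta^{-4})$. The array satisfies Assumption 1(a) almost surely, so Theorem 1, applied conditionally on the array, gives the matching lower bound.

(iii): With probability tending to one, $T$ holds and $\mathbf s$ is at distance at least $\beta^{-1/2}$ from the boundary of $\Omega$. Substitute $\mathbf v=\mathbf z/\beta$ in (7). Along any sequence of such values of $(\mathbf s,\tau)$, the resulting function converges pointwise to $e^{-\|\mathbf z\|}$ and is bounded by $e^{-\|\mathbf z\|/2}$. Dominated convergence completes the proof. □

The slow rate is caused by the formulation and not by the data. For completeness, Appendix C verifies this with a simple moment estimator.

**Proposition 3.** *In the model of this section, there is an estimator that uses only the sensor locations and the time differences, and whose mean squared error is at most $C/N$.*

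## 5. Conclusion

Under independent Gaussian arrival-time errors, we determined the best accuracy available from critical points of the first-arrival LS formulation. In the plane, with errors capped at $\sigma$, the optimal RMSE is asymptotic to $\sigma\sqrt{3/\log(N\sigma^2)}$. It is attained by random arrays, on which the LS solution coincides with the reference sensor with high probability.

The sharp constant concerns dense arrays. For bounded $\lambda$, as in the experiments of [1], Theorem 1 gives an RMSE of at least a constant times $\sigma$, and we have not optimized that constant. The results concern critical points, so they do not restrict iterates that are stopped early. For a solver that returns critical points, a faster rate requires a different formulation, such as one that accounts for the common noise of the reference sensor.

## Appendix A. Proof of Proposition 1

We use normalized units, partition $\Omega$ into congruent cubes with side in $[1,2]$, and condition on the cube $Q$ that contains $\mathbf s$. Thus $\mathbf s$ is uniform on $Q$. In this appendix, "uniformly" means uniformly over $Q$, $N$, the array, the weights and all indices. Define
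$$B\equiv\{\mathbf x\notin\mathcal P:\|\mathbf x-\mathbf s\|<\delta\},\qquad\omega_j\equiv\sum_i\sup_{\mathbf x\in B}|\pi_{ij}(\mathbf x)-\pi_{ij}(\mathbf s)|,$$
and
$$A_j(\mathbf x)\equiv\sum_i\pi_{ij}(\mathbf x)\epsilon_i .$$
We first show that the coefficients $\pi_{ij}$ are stable near a typical source, however degenerate the array is.

**Lemma A.1.** *For every $\gamma>0$, we have $\mathbb P(\omega_j>\gamma)\to0$ uniformly as $\delta\to0$.*

**Proof.** Fix $j$, and let $i$ range over the other indices. Every line lies in a hyperplane, whose unit normal has a coordinate of absolute value at least $n^{-1/2}$. Conditioning on the remaining coordinates of $\mathbf s$ gives, with $C_0=2\sqrt n$,
$$\mathbb P(r_j(\mathbf s)<h)\le\mathbb P(h_{ij}(\mathbf s)<h)\le C_0h,\qquad h>0.\tag{A.1}$$
Let $Q^+$ be the $1$-neighborhood of $Q$. Its diameter is at most $d=2\sqrt n+2$. Fix $\rho\in(0,1]$ and set
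$$X=\{\mathbf y\in Q^+\setminus\mathcal P:r_j(\mathbf y)\ge\rho\},\qquad m_i=\sup_Xw_{ij},\qquad m=\sum_{i\ne j}a_im_i>0 .$$

*Step 1: a lower bound on $w_{ij}$.* We claim that there is $c_\rho>0$, depending only on $n$ and $\rho$, such that
$$w_{ij}(\mathbf x)\ge c_\rho m_i\qquad\text{if }\mathbf x\in Q\setminus\mathcal P\text{ and }h_{ij}(\mathbf x)\ge\rho.\tag{A.2}$$
Write $g=\|\mathbf u_i-\mathbf u_j\|$ and $\ell=\|\mathbf p_i-\mathbf p_j\|$. For $\mathbf y\in X$, it suffices to bound $g(\mathbf x)$ from below by $g(\mathbf y)$ times a constant depending only on $n$ and $\rho$.

Suppose first that $\min\{r_i(\mathbf y),r_j(\mathbf y)\}\le4d$, and let $r=\max\{r_i(\mathbf y),r_j(\mathbf y)\}\ge\rho$. By (3), $g(\mathbf y)\le2\ell/r$. By (4),
$$g(\mathbf x)\ge\frac{\ell\rho}{5d(r+d)}\ge\frac{\rho\,g(\mathbf y)}{10d(1+d/\rho)} .$$

Suppose next that both distances exceed $4d$. By (3), each of $\mathbf u_i$ and $\mathbf u_j$ changes by at most $1/2$ between $\mathbf y$ and $\mathbf x$. If $g(\mathbf y)\ge\sqrt2$, this gives $g(\mathbf x)\ge g(\mathbf y)-1\ge(1-2^{-1/2})g(\mathbf y)$. Otherwise $\theta_{ij}(\mathbf y)<\pi/2$, so $g(\mathbf y)\le\sqrt2\sin\theta_{ij}(\mathbf y)$. We also have $h_{ij}(\mathbf y)\le(1+d/\rho)h_{ij}(\mathbf x)$ and $r_k(\mathbf x)\le\frac54r_k(\mathbf y)$ for $k=i,j$. Thus (4) gives $\sin\theta_{ij}(\mathbf y)\le2(1+d/\rho)g(\mathbf x)$. This proves (A.2).

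*Step 2: the oscillation of $w_{ij}$.* With $\theta=\theta_{ij}$, differentiation gives
$$\nabla w_{ij}=-\frac{\mathbf u_j-\cos\theta\,\mathbf u_i}{r_i}-\frac{\mathbf u_i-\cos\theta\,\mathbf u_j}{r_j}.$$
Both numerators have norm $\sin\theta$, and their inner product is $-\cos\theta\sin^2\theta$. Wherever $h_{ij}>0$, the law of cosines and (4) yield
$$\|\nabla w_{ij}\|=\frac{\ell\sin\theta}{r_ir_j}=\frac{\sin^2\theta}{h_{ij}}\le\frac{2w_{ij}}{h_{ij}} .$$
Let $\delta\le\min\{\rho,1/4\}$ and $o_i=\sup_{\mathbf x\in B}|w_{ij}(\mathbf x)-w_{ij}(\mathbf s)|$. If $r_j(\mathbf s)\ge2\rho$, then $B\subset X$ and $o_i\le m_i$. If also $h_{ij}(\mathbf s)\ge\sqrt\delta$, then $h_{ij}\ge\sqrt\delta/2$ on $B$, and the gradient bound gives $o_i\le4\sqrt\delta\,m_i$. By (A.1),
$$\mathbb E\Big[\mathbf 1_{\{r_j(\mathbf s)\ge2\rho\}}\sum_{i\ne j}a_io_i\Big]\le(C_0+4)\sqrt\delta\,m .$$

*Step 3: normalization.* By (A.1) and Markov's inequality, the indices with $h_{ij}(\mathbf s)<\rho$ contribute more than half of $m$ with probability at most $2C_0\rho$. Hence, outside an event of probability at most $4C_0\rho+(C_0+4)\delta^{1/4}$, Steps 1 and 2 give
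$$W_j(\mathbf s)\ge\frac{c_\rho m}{2},\qquad\sum_{i\ne j}a_io_i\le\delta^{1/4}m\le\kappa W_j(\mathbf s),$$
where $\kappa=2\delta^{1/4}/c_\rho$. If $\kappa\le1/2$, then for all $\mathbf x\in B$,
$$|\pi_{ij}(\mathbf x)-\pi_{ij}(\mathbf s)|\le\frac{2a_io_i}{W_j(\mathbf s)}+2\kappa\,\pi_{ij}(\mathbf s).$$
Summing gives $\omega_j\le4\kappa$. The result follows by letting first $\delta\to0$ and then $\rho\to0$. □

Since $J$ depends on the source and noises, we also need a bound that holds for all references simultaneously.

**Lemma A.2.** *For every $M>0$,*
$$\mathbb P\Big(\max_j\sup_{\mathbf x\in B}|A_j(\mathbf x)|>M\Big)\le\frac{56}{M}+2\max_k\mathbb P(\omega_k>1).$$

**Proof.** Fix $j$ and $\mathbf x\in B$. Since $\sum_ka_kw_{kj}=W_j$, the indices $k$ with $w_{kj}\le2W_j$ have total weight at least $1/2$. For each of them, (5) gives $W_k\le6W_j$, and then
$$\pi_{ij}(\mathbf x)\le12\pi_{ik}(\mathbf x)+4a_i\qquad\text{for all }i.\tag{A.3}$$
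For these $k$ we therefore have
$$|A_j(\mathbf x)|\le Y_k\equiv\sum_i\Big(12\sup_B\pi_{ik}+4a_i\Big)|\epsilon_i| .$$
The variables $Y_k$ depend on neither $j$ nor $\mathbf x$. Thus the event in the lemma implies $\sum_ka_k\mathbf 1_{\{Y_k>M\}}\ge1/2$, and its probability is at most $2\max_k\mathbb P(Y_k>M)$. If $\omega_k\le1$, then $\mathbb E[Y_k\mid\mathbf s]\le28$. Markov's inequality completes the proof. □

**Proof of Proposition 1.** Let $E_j$ be the event that $F_j$ has a critical point other than $\mathbf p_j$ at distance less than $\delta$ from $\mathbf s$. For $\mathbf x\in B$ we have $|f_{ij}(\mathbf x)-\epsilon_j+\epsilon_i|\le2\delta$. By Lemma 1, $E_j$ implies
$$\inf_{\mathbf x\in B}|\epsilon_j-A_j(\mathbf x)|\le2\delta.\tag{A.4}$$

First, let $j$ be fixed. The variable $Z_j=\sup_{\mathbf x\in B}|A_j(\mathbf x)-A_j(\mathbf s)|$ satisfies $\mathbb E[Z_j\mid\mathbf s]\le\omega_j$. Hence, for every $\gamma>0$,
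$$\mathbb P(Z_j>\gamma)\le\mathbb P(\omega_j>\gamma^2)+\gamma .$$
Since $\pi_{jj}=0$, the variable $A_j(\mathbf s)$ is independent of $\epsilon_j$, whose density is at most $1/2$. It follows from (A.4) that
$$\mathbb P(E_j)\le\mathbb P(Z_j>\gamma)+\mathbb P\big(|\epsilon_j-A_j(\mathbf s)|\le\gamma+2\delta\big)\le\mathbb P(\omega_j>\gamma^2)+2\gamma+2\delta .$$
By Lemma A.1, $\mathbb P(E_j)\to0$ uniformly as $\delta\to0$. This proves the assertion for a fixed reference.

We now turn to $J$. By Lemmas A.1 and A.2, there is $M$, depending only on $\eta$, such that the event in Lemma A.2 has probability at most $\eta/3$ for all sufficiently small $\delta\le1/2$. Outside that event, $E_J$ and (A.4) imply $\epsilon_J\ge-M-1$.

Number the sensors by non-decreasing distance from the center of $Q$, and let $q$ be a positive integer. If $J>q$ and $\epsilon_J\ge-M-1$, then every $i\le q$ satisfies
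$$\epsilon_i\ge\epsilon_J+r_J(\mathbf s)-r_i(\mathbf s)\ge-M-1-2\sqrt n .$$
Consequently,
$$\mathbb P(E_J)\le\frac\eta3+\Phi(M+1+2\sqrt n)^q+q\max_j\mathbb P(E_j).$$
Choose $q$ so that the second term is at most $\eta/3$, and then $\delta$ so that the third is. Both choices depend only on $n$ and $\eta$. Averaging over $Q$ completes the proof. □

## Appendix B. Proof of Proposition 2

The sharp constant comes from the following inequality, which holds for every finite point set.

**Lemma B.** *For a non-empty finite set of points $\{\mathbf p_i\}_{i\in I}\subset\mathbb R^n$, $n\ge2$, define*
$$\mu_k(\mathbf x)\equiv\frac{\sum_{i\in I}r_i^k(\mathbf x)e^{-r_i(\mathbf x)}}{\sum_{i\in I}e^{-r_i(\mathbf x)}},\qquad\Lambda\equiv3(n+1)^2 .$$
*Then, for every cube $Q$ with side at least $L>0$,*
$$\frac1{|Q|}\int_Q\min\{\mu_2,\Lambda\}\,d\mathbf x\ge n(n+1)\Big(1-\frac{4n+6}{L}\Big).$$

**Proof.** Define
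$$H_0=\sum_{i\in I}e^{-r_i},\qquad H_1=\sum_{i\in I}(1+r_i)e^{-r_i},\qquad H_2=\sum_{i\in I}(3+3r_i+r_i^2)e^{-r_i}.$$
The summands of $H_1$ and $H_2$ have gradients $-(\mathbf x-\mathbf p_i)e^{-r_i}$ and $-(\mathbf x-\mathbf p_i)(1+r_i)e^{-r_i}$, respectively. Hence both functions are twice continuously differentiable, $\|\nabla H_k\|\le H_k$ for $k=1,2$, and
$$\Delta H_1=H_1-(n+1)H_0,\qquad\Delta H_2=H_2-(n+3)H_1 .$$
Since $\Delta H_k/H_k\ge\Delta\log H_k$, the divergence theorem gives
$$\frac1{|Q|}\int_Q\frac{\Delta H_k}{H_k}\,d\mathbf x\ge-\frac{|\partial Q|}{|Q|}\ge-\frac{2n}{L},\qquad k=1,2.\tag{B.1}$$

We claim that, pointwise,
$$\frac{\mu_2}{n+1}\ge n+n\frac{\Delta H_1}{H_1}+(n+3)\frac{\Delta H_2}{H_2}.\tag{B.2}$$
Set $\alpha=(1+\mu_1)/(n+1)$ and $z=\mu_2/(1+\mu_1)$. Then $\Delta H_1/H_1=1-1/\alpha$ and $\Delta H_2/H_2=1-(n+3)/(z+3)$, so (B.2) is equivalent to
$$\alpha z+\frac n\alpha+\frac{(n+3)^2}{z+3}\ge3n+3.\tag{B.3}$$
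Write $z=ny^2$ with $y\ge0$. We have $\alpha z+n/\alpha\ge2ny$, and
$$2ny+\frac{(n+3)^2}{ny^2+3}-3n-3=\frac{n(y-1)^2(2ny+n-3)}{ny^2+3}.$$
This proves (B.3) unless $n=2$ and $z<1/8$. In that case, $\mu_1^2\le\mu_2<(1+\mu_1)/8$ gives $\mu_1<1$ and $\alpha<1$. The left-hand side of (B.3) then exceeds $2+8>9$, as required.

The right-hand side of (B.2) is at most $3n+3$, so (B.2) remains valid with $\mu_2$ replaced by $\min\{\mu_2,\Lambda\}$. Averaging over $Q$ and using (B.1) gives the result. □

**Proof of Proposition 2.** We use normalized units. Given $\mathbf s$, the joint density of $(J,\tau)$ at $(j,t)$ is
$$\phi(t-r_j(\mathbf s))\prod_{i\ne j}\Phi(r_i(\mathbf s)-t).$$
With $\chi\equiv\phi/\Phi$, it follows that
$$\mathbb P(J=j\mid\mathbf s,\tau)=\frac{\chi(r_j(\mathbf s)-\tau)}{\sum_i\chi(r_i(\mathbf s)-\tau)}.\tag{B.4}$$
Moreover,
$$-(\log\chi)'(z)=z+\chi(z)\le\max\{z,0\}+1 .$$
Indeed, for $z\ge0$ we have $\chi(z)\le2\phi(0)<1$. For $z<0$, the quantity $z+\chi(z)$ is the mean of the density proportional to $e^{zv-v^2/2}$ on $v>0$, which is at most the half-normal mean $\sqrt{2/\pi}$. Consequently, for $\beta\ge2$,
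$$\tau\ge2-\beta\quad\Longrightarrow\quad r\mapsto e^{\beta r}\chi(r-\tau)\text{ is non-decreasing on }[0,1].\tag{B.5}$$

Set $L=(8n+12)/\eta$ and $K=(2\sqrt n+1)L$, and require $C_1\ge K$. Then $L^2\ge\Lambda$ and $\beta\ge K\ge L$. Partition $\Omega$ into congruent cubes with side in $[L/\beta,2L/\beta]$. For one such cube $Q$, let $I$ index the sensors within distance $(\sqrt n+1)L/\beta$ of its center. For $\mathbf s\in Q$,
$$\beta r_i(\mathbf s)\le K\le\beta\quad\text{if }i\in I,\qquad\beta r_i(\mathbf s)\ge L\quad\text{if }i\notin I .$$
Let $\mu_2$ be the function of Lemma B for the points $\{\beta\mathbf p_i\}_{i\in I}$, with $\mu_2=\infty$ if $I$ is empty.

Fix $\mathbf s\in Q$ and $\tau\ge2-\beta$. By (B.4) and (B.5), the law of $J$ conditioned on $J\in I$ is proportional to $e^{-\beta r_i(\mathbf s)}$ times a non-decreasing function of $r_i(\mathbf s)$. Two non-decreasing functions of the same variable have non-negative covariance, so the conditional mean of $\beta^2r_J^2(\mathbf s)$ is at least $\mu_2(\beta\mathbf s)$. If $J\notin I$, then $\min\{\beta r_J(\mathbf s),K\}^2\ge L^2\ge\Lambda$. Combining the two cases,
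$$\mathbb E\big[\min\{\beta r_J(\mathbf s),K\}^2\mid\mathbf s,\tau\big]\ge\min\{\mu_2(\beta\mathbf s),\Lambda\}.$$
We average over $\tau$ and $\mathbf s$, and apply Lemma B to each cube $\beta Q$ (its conclusion is trivial if $I$ is empty). This gives
$$\mathbb E\big[\min\{\beta r_J(\mathbf s),K\}^2\big]\ge\Big(1-\frac\eta2\Big)n(n+1)-\Lambda\,\mathbb P(\tau<2-\beta).$$
By (6), the last probability is at most $(2\pi)^{n/2}e^{-(C_1-2)^2/2}$. Taking $C_1$ large enough completes the proof. □

## Appendix C. Proofs of Lemma 2 and Proposition 3

In this appendix we use the original units, so $\Omega$ is the unit cube. The coefficients $\pi_{ij}$ do not depend on the choice of units.

**Proof of Lemma 2.** Let $\rho=1+\|\mathbf x\|$. We have $\|\mathbf x\|-\sqrt n/2\le r_i\le\sqrt n\rho$. By (3), $\|\mathbf u_i-\mathbf u_j\|\le\min\{2,2\sqrt n/r_i\}$, and hence
$$w_{ij}(\mathbf x)\le C/\rho^2.\tag{C.1}$$

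Fix three disjoint closed balls in $\Omega$ such that no line meets all three. Consider a triangle of sensors with one vertex in each ball. By compactness, its side lengths and the angles between its side lines are bounded below by positive constants.

If $\mathbf q$ is a vertex, the line through $\mathbf q$ and $\mathbf x$ makes an angle of at least $c$ with one of the two side lines through $\mathbf q$. The distance from $\mathbf x$ to that side line is at least $c\|\mathbf x-\mathbf q\|$. Some vertex satisfies $\|\mathbf x-\mathbf q\|\ge c\rho$, so two vertices $\mathbf p_k,\mathbf p_l$ satisfy $h_{kl}(\mathbf x)\ge c\rho$. By (4) and (5), for every $j$,
$$w_{kj}+w_{lj}\ge\tfrac12w_{kl}\ge c/\rho^2 .$$

By Chebyshev's inequality, each ball contains at least $cN$ sensors with probability $1-O(1/N)$. On this event there are at least $cN$ such triangles with disjoint vertex sets. Hence $\sum_iw_{ij}(\mathbf x)\ge cN/\rho^2$ for all $j$ and all $\mathbf x\notin\mathcal P$. Together with (C.1), this proves the lemma. □

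**Proof of Proposition 3.** Let $\boldsymbol\psi(\mathbf p)=\mathbf p$ if $\|\mathbf p\|\le1/2$, and $\boldsymbol\psi(\mathbf p)=\mathbf 0$ otherwise. The map $\mathbf m(\mathbf x)=\mathbb E[\boldsymbol\psi(\mathbf p_1)r_1(\mathbf x)]$ is continuously differentiable by dominated convergence. For a unit vector $\mathbf e$,
$$\mathbf e^T\mathbf m'(\mathbf x)\mathbf e=\mathbb E\big[\mathbf e^T\boldsymbol\psi(\mathbf p_1)\cdot\mathbf e^T\mathbf u_1(\mathbf x)\big].$$
As $\mathbf p_1$ moves along almost any line parallel to $\mathbf e$, the second factor is strictly decreasing in $\mathbf e^T\mathbf p_1$. Pairing each point of the ball with its reflection in $\mathbf e^\perp$ shows that the expectation is negative. By compactness, it is at most $-c$ for all $\mathbf x\in\Omega$ and all unit $\mathbf e$. Integration along segments gives $\|\mathbf m(\mathbf x)-\mathbf m(\mathbf y)\|\ge c\|\mathbf x-\mathbf y\|$ on $\Omega$.

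With bars denoting averages over the sensors, the statistic
$$\hat{\mathbf m}=\frac1N\sum_i\boldsymbol\psi(\mathbf p_i)(t_i-\bar t)=\frac1N\sum_i\boldsymbol\psi(\mathbf p_i)t_i-\bar{\boldsymbol\psi}\,\bar t$$
depends on the arrival times only through their differences. Given $\mathbf s$, the first term on the right is an average of independent vectors with mean $\mathbf m(\mathbf s)$ and bounded second moments. The second term has mean square $O(1/N)$, since $\mathbb E\boldsymbol\psi(\mathbf p_1)=\mathbf 0$ and $\mathbb E[\bar t^{\,2}\mid\mathcal P,\mathbf s]\le n+1$. Thus $\mathbb E\|\hat{\mathbf m}-\mathbf m(\mathbf s)\|^2\le C/N$.

Finally, a minimizer $\hat{\mathbf s}$ of $\|\mathbf m(\mathbf x)-\hat{\mathbf m}\|$ over $\Omega$ satisfies $c\|\hat{\mathbf s}-\mathbf s\|\le2\|\hat{\mathbf m}-\mathbf m(\mathbf s)\|$, which proves the result. □
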